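# Gaussian simulation of short decisions in subquadratic-memory regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $M=o(d^2)$ bits of memory reads $\alpha d$ exact Gaussian measurements of a uniformly random unit vector $S\in\mathbb R^d$, and then chooses one of $N$ answers. For bounded $\alpha$ and $N$, we show that the joint law of signal and answer is reproduced, up to vanishing total variation, by a rule that sees only $\sqrt{\Gamma d}\,S+G$. Here $G$ is standard Gaussian and $\Gamma=(e^{2\alpha}-1)/2$. An example with $O(d\log d)$ bits shows that no smaller $\Gamma$ works. The simulation remains valid when $\alpha$ and $N$ grow like a small fixed power of $d^2/(M+d)$.

Consequently, the Boolean properties of $S$ that can be computed to any fixed accuracy from $O(d)$ measurements in subquadratic memory are exactly the noise-stable ones. With at most $d^2/\log^C d$ bits and large $d$, predicting the product of the signs of the coordinates with probability $2/3$ requires $d\log d-2d$ measurements.

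## 1 Introduction

Let $S$ be uniform on the unit sphere of $\mathbb R^d$. A learner reads pairs $(X_j,\langle X_j,S\rangle)$ with independent rows $X_j\sim N(0,I_d)$, and keeps only $M$ bits between pairs. When $M=o(d^2)$, recovering $S$ to angle $\delta$ requires $\Omega(d\log(1/\delta))$ pairs [13]. We ask how much of this obstruction survives when the learner has to give only a short answer about $S$, such as one bit. Counting information does not settle this, because a bit carries at most $\log 2$ nats.

We answer the question by simulation. In the range specified below, every short answer can be generated from a single noisy copy of $S$, and we determine the best possible noise level.

### Related memory–sample bounds

Sharan, Sidford, and Valiant [19] proved an $\Omega(d\log\log(1/\delta))$ sample bound for regression with $d^2/4$ bits and sufficiently small error $\delta$. The closest earlier work is the posterior-replica paper [13], which obtains $\Omega(d\log(1/\delta))$ for exact labels and $o(d^2)$ bits. Its companions allow $Ad^2$ bits for fixed $A$ [12] and give an explicit constant [14]. These bounds concern recovery of the whole signal.

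For parity learning, Raz [17] simulates a small-memory learner by one whose states describe affine subspaces, and Vidick [21] gives a related simulation for quantum memory. There, subexponentially many samples do not suffice for recovery. In the Gaussian problem the learner makes steady progress, so a simulation must also identify the rate of that progress. Pensia, Gupta, Verchand, Sharan, and Vedantam [15] prove memory bounds for detecting a hidden non-Gaussian direction under moment-matching assumptions. The decisions considered here may concern any measurable property of the signal.

### Simulation by one noisy observation

Write $Z_\Gamma=\sqrt{\Gamma d}\,S+G$, where $G\sim N(0,I_d)$ is independent of $S$. After its $T$ streamed pairs, the learner may read $\ell$ further exact measurements with no memory restriction. It then returns an answer $\hat a\in[N]=\{1,\dots,N\}$. The usual model has $\ell=0$; Definition 2.1 gives the details. Put $\alpha=T/d$ and $\beta=\ell/d$.

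**Theorem 1.1 (Gaussian simulation).** There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/2$, and suppose

$$M+d\le\epsilon^{C_0}d^2,\qquad T\le d/\epsilon,\qquad N\le1/\epsilon,\qquad \ell\le d/2.\tag{1}$$

Set

$$\Gamma=\frac12\left(\frac{1+\beta}{1-\beta}\,e^{2\alpha}-1\right).\tag{2}$$

For every learner there is a randomized rule $g:\mathbb R^d\to[N]$ such that the laws of $(S,\hat a)$ and $(S,g(Z_\Gamma))$ are within total variation $\epsilon$.

Two learners show how far this can be improved. The first shows that (2) is exact.

**Theorem 1.2 (The noise level is optimal).** Fix $\alpha\ge0$ and $0\le\beta\le1/2$, not both zero. Define $\Gamma$ by (2), and fix $0\le\Gamma'<\Gamma$. There are constants $N$ and $c>0$, and learners with $T=\lfloor\alpha d\rfloor$, $\ell=\lfloor\beta d\rfloor$, $N$ answers, and $O(d\log d)$ bits, with the following property. For large $d$, no randomized rule $g$ brings the law of $(S,g(Z_{\Gamma'}))$ within total variation $c$ of the law of $(S,\hat a)$.

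The second is the Kaczmarz iteration [20], followed by a decision rule.

**Theorem 1.3 (Reverse simulation).** Suppose (1) holds with $M=\ell=0$. For every randomized rule $g:\mathbb R^d\to[N]$, there is a learner with $T$ samples and $O(d(\alpha+\log d))$ bits for which the laws of $(S,\hat a)$ and $(S,g(Z_{e^\alpha-1}))$ are within total variation $\epsilon$.

Suppose (1) holds with $\ell=0$ and $2T\le d/\epsilon$. Theorems 1.1 and 1.3 then show that the Kaczmarz iteration, given twice as many samples, reproduces the answer of any learner up to error $2\epsilon$.

### A noise-stability consequence

For $0\le\rho<1$, let $\operatorname{Stab}_\rho(f)=\mathbb E f(S)f(S')$, where $S'$ is a uniform unit vector subject to $\langle S,S'\rangle=\rho$.

**Corollary 1.4 (Arbitrary Boolean properties).** Assume (1), and let $f$ be a Borel function from the sphere to $\{\pm1\}$. Every learner with answers $\pm1$ satisfies

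$$\big(\mathbb E f(S)\hat a\big)^2\le\operatorname{Stab}_{\tanh(\alpha+\operatorname{artanh}\beta)}(f)+C\epsilon.$$

Some learner with $T$ samples, $\ell=0$, and $O(d(\alpha+\log d))$ bits satisfies

$$\mathbb E f(S)\hat a\ge\operatorname{Stab}_{1-e^{-\alpha}}(f)-C\epsilon.$$

Adapting the terminology of Benjamini, Kalai, and Schramm [3], call a sequence $f_d$ noise stable if $\sup_{\rho<1}\liminf_d\operatorname{Stab}_\rho(f_d)=1$. By the corollary, these are exactly the sequences computable to every fixed error probability with $O(d)$ samples and $o(d^2)$ bits. If instead $\operatorname{Stab}_\rho(f_d)\to0$ for every fixed $\rho$, such learners have vanishing advantage over a coin toss.

**Corollary 1.5 (One hard bit).** There is an absolute $C$ such that, for large $d$, $M\le d^2/\log^Cd$, and $\ell\le d/2$, predicting $\prod_i\operatorname{sign}(S_i)$ with probability $2/3$ requires $T>d\log d-2d$. With $O(d\log d)$ bits, $2d\log d+O(d)$ samples suffice.

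Condition (1) limits $T/d$ to a small power of $d^2/(M+d)$. The recovery bound of [13] has no such restriction, and we do not prove the simulation beyond this range.

### Information and interpolation arguments

The proof replaces the measurements by Gaussian observations, beginning with the last ones. Suppose the posterior is spread over a thin shell of radius $r$. For a short decision, one exact row is then worth no more than a Gaussian observation of strength about $r^{-2}$. At time $td$, the learner has posterior precision about $e^t$. If the later rows have already been replaced by $Z_\gamma$, then $r^{-2}\approx e^t+\gamma$. The resulting equation $-\gamma'=e^t+\gamma$ leads to (2).

To control the posterior we use the replica inequality and independent side projection of [13]. We combine them with a greedy decomposition into Frostman pieces, a standard device in geometric measure theory. Localization and residual subspheres also appear in [11, 14].

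The replacement of random linear measurements by Gaussian noise is familiar for product priors [1, 6], including for streaming message passing [9]. Here the prior is the posterior of an arbitrary finite state. Our two-copy calculation for one row follows the approach of Reeves [18], and the noise level is varied as in Eldan's stochastic localization [5]. The last step is Le Cam's randomization argument [7]. The learner in Theorem 1.2 uses the classical idea of adjoint error correction [16].

Section 2 gives the model and the spherical estimates. Section 3 describes the posterior of a state. Section 4 exchanges one block of rows for noise, and Section 5 iterates the exchange. Section 6 constructs the two learners and proves the corollaries.

## 2 Finite states and spherical comparisons

Throughout, $\sigma$ is uniform probability on the sphere and logarithms are natural. The letters $C,c$ denote positive absolute constants. We assume that $d$ exceeds an absolute constant.

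### 2.1 Learners and values

**Definition 2.1 (Finite-state decision rule).** The signal has law $\sigma$. The states $V_0,\dots,V_T$ each take at most $2^M$ values. For $j\ge1$, the state $V_j$ is drawn from a Borel kernel of $(V_{j-1},X_j,\langle X_j,S\rangle)$. The answer is drawn from a Borel kernel of $(V_T,B,BS)$, where $B$ is an independent standard Gaussian $\ell\times d$ matrix. The kernels may depend on the index and on a shared seed, which is not charged to memory. The seed and $V_0$ are jointly independent of the signal and all rows.

Early stopping can be included at a cost of $\log_2(T+2)$ bits [13, Lemma 2.7]. In Sections 3 and 5 the seed is fixed until the last step.

Fix a Borel map $f:\mathbb R^d\to[0,1]^N$ and a convex function $\Psi$. For an observation $\mathcal Y$ of a signal with prior $\pi$, define

$$\operatorname{val}_\pi(\mathcal Y)=\mathbb E\,\Psi\big(\mathbb E[f(S)\mid\mathcal Y]\big).$$

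We omit the subscript when $\pi=\sigma$. By Jensen's inequality, processing an observation cannot increase its value.

For $b\ge\max(2,N)$, call $\Psi$ *$b$-regular* if two conditions hold on $[0,1]^N$: the function and its first three derivatives have norm at most $b$, and $\nabla^2\Psi\succeq I/b$. Such a function is the supremum of its tangent planes, which are bounded by $2b^2$ on the cube. The value is therefore the optimum of a decision problem with payoffs bounded by $2b^2$. For a fixed observation channel it follows that

$$|\operatorname{val}_\pi(\mathcal Y)-\operatorname{val}_{\pi'}(\mathcal Y)|\le4b^2\,\mathrm{TV}(\pi,\pi').\tag{3}$$

### 2.2 Angles and residual spheres

The squared distance from $S$ to a fixed line through the origin has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, so for $w\ne0$,

$$\sigma\{s:\operatorname{dist}(s,\mathbb Rw)\le r\}\le r^{d-1}.\tag{4}$$

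In particular, every ball of radius $r$ has $\sigma$-mass at most $r^{d-1}$.

Let $\mathcal A_\vartheta g(s)$ be the average of $g$ over the unit vectors at angle $\vartheta$ from $s$.

**Lemma 2.2 (Continuity in the angle).** Let $(S,S')$ be a pair of unit vectors with orthogonally invariant law. For $0<\vartheta\le\pi/2$ and real functions $|f|,|g|\le1$,

$$\big|\mathbb Ef(S)g(S')-\langle f,\mathcal A_\vartheta g\rangle_{L^2(\sigma)}\big|\le C\,\mathbb E\min\Big\{1,\Big|\frac{\angle(S,S')}{\vartheta}-1\Big|\Big\}.$$

*Proof.* By Laplace's formula for Gegenbauer polynomials, the eigenvalue of $\mathcal A_\vartheta$ on harmonics of degree $n$ is $\mathbb Ez^n$. Here $z=\cos\vartheta+iU\sin\vartheta$, and $U$ has density proportional to $(1-u^2)^{(d-4)/2}$ on $[-1,1]$. We have

$$\partial_\vartheta z^n=-nz^{n-1}\sin\vartheta+\cot\vartheta\;U\partial_Uz^n,\qquad n|z|^{n-1}\le\frac1{1-|z|}\le\frac{2}{(1-U^2)\sin^2\vartheta}.$$

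Integration by parts gives $|\mathbb E\,U\partial_Uz^n|\le1+(d-4)\mathbb E\frac{U^2}{1-U^2}=2$. Thus $|\partial_\vartheta\mathbb Ez^n|\le C/\sin\vartheta$ for every $n$.

It follows that $\|\mathcal A_{\vartheta'}-\mathcal A_\vartheta\|\le C|\vartheta'/\vartheta-1|$ when $|\vartheta'/\vartheta-1|\le1/3$. This norm is always at most $2$. Condition on $\vartheta'=\angle(S,S')$ to finish. ∎

For angles at most $2\pi/3$, relative errors in the angle and in the Euclidean distance are comparable. We use the lemma in both forms.

**Lemma 2.3 (Residual distance).** Let $w$ be a unit vector in $\mathbb R^n$, where $n\in\{d-1,d\}$. Let $x\in\mathbb R^m$ with $m\le2d/3$, and let $G_1,\dots,G_m$ be independent standard Gaussian vectors. With probability $1-O(d^{-1/2})$,

$$\operatorname{dist}\big(w,\operatorname{span}\{x_jw+G_j\}\big)^2=(1+O(d^{-1/4}))\,\frac{d-m}{d+|x|^2}.$$

*Proof.* Put $y_j=x_j+\langle G_j,w\rangle$. Let $H$ be the matrix whose columns are the components of the $G_j$ in $w^\perp$. The squared distance is $\min_z\{(1-\langle y,z\rangle)^2+|Hz|^2\}$, and its reciprocal is $1+y^{\mathsf T}(H^{\mathsf T}H)^{-1}y$.

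Given $y$, this has the law of $1+|y|^2/\chi^2_{n-m}$. With the stated probability, Chebyshev's inequality gives $\chi^2_{n-m}=d-m+O(d^{3/4})$ and $|y|^2=|x|^2+m+O(d^{-1/4}(d+|x|^2))$. ∎

**Lemma 2.4 (One Gaussian observation).** Let $\Gamma\ge0$ and $\cot\vartheta=\sqrt\Gamma$. With probability $1-O(d^{-1/2})$, we have $\angle(S,Z_\Gamma)=(1+O(d^{-1/4}))\vartheta$. Moreover, for every real function $|f|\le1$,

$$\mathbb E\big(\mathbb E[f(S)\mid Z_\Gamma]\big)^2=\operatorname{Stab}_{\Gamma/(1+\Gamma)}(f)+O(d^{-1/4}).$$

*Proof.* The cotangent of the angle is $(\sqrt{\Gamma d}+\langle G,S\rangle)/\chi_{d-1}$. With the stated probability this equals $\sqrt\Gamma+O(d^{-1/4}(1+\sqrt\Gamma))$, which proves the first claim.

The left side of the second claim is $\mathbb Ef(S)f(S')$, where $S'$ is a posterior draw independent of $S$ given $Z_\Gamma$. Both vectors obey the first claim. Their components orthogonal to $Z_\Gamma$ have independent uniform directions. Hence $|S-S'|^2=(1+O(d^{-1/4}))\,2\sin^2\vartheta$ with probability $1-O(d^{-1/2})$. Since $\sin^2\vartheta=1/(1+\Gamma)$, Lemma 2.2 applies. ∎

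## 3 Replicas and the posterior of a finite state

We first bound the information in a state with the correct leading constant. We then add a Kaczmarz iterate to the state. The iterate accounts for almost all of the permitted information, so the posterior must be spread around it.

### 3.1 The information in a state

Two published inequalities are needed. Let $S$ have a law $\mu$ with bounded density relative to $\sigma$. Let $A$ be an independent standard Gaussian matrix with $k\le(d-2)/2$ rows, and let $W$ be a finite message drawn from $(A,AS)$. Draw $S_0,\dots,S_k$ independently from the posterior given $(A,AS)$. Let $K$ be the relative entropy of their joint law from $\mu^{\otimes(k+1)}$, and put

$$\mathcal J=\prod_{i=1}^k\operatorname{dist}(S_i,\operatorname{aff}(S_0,\dots,S_{i-1})).$$

By [13, Lemmas 3.1 and 3.6], $K$ is finite, $\log\mathcal J$ is integrable, and

$$(k+1)I(S;W)\le H(W)+K,\qquad K\le k\,h(AS\mid A)-\frac{k^2}2\log(2\pi)-k\,\mathbb E\log\mathcal J.\tag{5}$$

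Here $h$ denotes differential entropy.

Next, let $P_i$ be projections onto mutually orthogonal subspaces. Barthe, Cordero-Erausquin, and Maurey [2], extending [4], proved

$$\sum_iD_{\rm KL}\big((P_i)_\#\mu\,\|\,(P_i)_\#\sigma\big)\le2D_{\rm KL}(\mu\|\sigma).\tag{6}$$

**Proposition 3.1 (Information rate).** If $\delta>0$ is below an absolute constant and $M+d\le\delta^{10}d^2$, then every state satisfies $I(S;V_j)\le j/2+C\delta(j+d)$.

*Proof.* Set $k=\lceil\delta^4d\rceil$ and $u=\lceil\delta^2d\rceil$. Consider first one block of $k$ rows, with a prior $\mu\le L\sigma$ and a message $W$ of at most $M$ bits.

*Decomposition.* Start with $\nu_1=\mu$. While $\nu_i\ne0$, choose a closed ball $\mathbb B(w_i,r_i)$ that attains at least half of $\sup_{w,r}\nu_i(\mathbb B(w,r))/r^u$. This supremum is finite by (4). Let $m_i$ be the $\nu_i$-mass of the ball, and remove the ball to obtain $\nu_{i+1}$. Then

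$$\nu_i(\mathbb B(w,r))\le2m_i(r/r_i)^u\quad\text{for all }w,r.\tag{7}$$

The pieces exhaust $\mu$. Indeed, a remaining mass $m_\infty>0$ would give $m_\infty/2\le m_i/r_i^u\le Lr_i^{d-1-u}$ for all $i$. This bounds $r_i$, and then $m_i$, away from zero, which is impossible. Let $J$ be the index of the piece containing $S$.

*The index given side rows.* Let $G$ be an independent Gaussian matrix with $2u$ rows. Put $\pi_i=\mathbb P(J=i\mid G,GS)$ and $\pi_{\ge i}=\sum_{j\ge i}\pi_j$. Comparison with $\int_0^1\log(1/x)\,dx$ gives $\mathbb E\log(1/\pi_{\ge J})\le1$.

Define $\omega_i=\exp(-|G(S-w_i)|^2/2r_i^2)$. Then $\mathbb E[-\log\omega_i\mid J=i]\le u$. By (7),

$$\mathbb E\Big[\omega_i\frac{\pi_{\ge i}}{\pi_i}\,\Big|\,J=i\Big]\le\frac1{m_i}\int\Big(1+\frac{|s-w_i|^2}{r_i^2}\Big)^{-u}d\nu_i(s)\le\int_0^12z^{-1/2}dz=4.$$

Jensen's inequality now gives $\mathbb E\log(\pi_{\ge J}/\pi_J)\le u+\log4$. Hence

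$$H(J\mid G,GS)\le u+3.\tag{8}$$

*Information within a piece.* Condition on $J=i$, and write $r=r_i$. Let $E$ be an affine space of dimension at most $k$, and let $0<x\le1$. Take a net of mesh $xr\sqrt{k/u}$ in the projection of $\mathbb B(w_i,r)$ onto $E$. The points of the piece within distance $xr$ of $E$ are then covered by at most $(3\sqrt{u/k}/x)^k$ balls of radius $xr\sqrt{1+k/u}$. By (7), their conditional probability is at most $2(5\sqrt{u/k})^kx^{u-k}$.

Since $k\le u/4$, tail integration bounds the conditional mean of $(r/\operatorname{dist}(S,E))^{u/2}$ by $(25\sqrt{u/k})^k$. Apply this to the $k$ factors of $\mathcal J$ under the product law. The variational inequality for relative entropy gives

$$\frac u2\,\mathbb E\log(r^k/\mathcal J)\le K+k^2\log(25\sqrt{u/k}).$$

The Gaussian maximum-entropy bound gives $h(AS\mid A)\le\frac k2\log(2\pi er^2)$. Thus (5) yields $K\le k^2/2+k\,\mathbb E\log(r^k/\mathcal J)$. Combining the two bounds gives $K\le(1/2+C\delta)k^2$. Since $H(W)\le M\le\delta^2k^2$, we obtain

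$$I(S;W\mid J)\le(1/2+C\delta)k.\tag{9}$$

*Iteration.* Let $\mathcal B_i$ consist of $2u+ik$ independent side rows and their labels, and put $R=\lceil\delta^{-3}\rceil$. The message and $\mathcal B_i$ are independent given $S$. Therefore

$$I(S;W\mid\mathcal B_i)\le I(S;W\mid J)+H(J\mid\mathcal B_i)-H(J\mid\mathcal B_{i+1}).$$

Average over $0\le i<R$. By (8), the last two terms contribute at most $(u+3)/R\le C\delta k$. By (9), the whole average is at most $(1/2+C\delta)k$.

Now divide the first $j$ samples into blocks, padding the last with ignored rows. Given a state value of positive probability, the signal has bounded density. The block bound and the chain rule therefore give

$$\frac1R\sum_{i<R}I(S;V_j\mid\mathcal B_i)\le(1/2+C\delta)(j+k).$$

Each $\mathcal B_i$ has at most $3\delta d$ rows. Applying (6) to a random family of mutually orthogonal subspaces of that dimension gives $I(V_j;\mathcal B_i)\le C\delta I(S;V_j)$. The identity $I(S;V_j)=I(S;V_j\mid\mathcal B_i)+I(V_j;\mathcal B_i)$ completes the proof. ∎

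### 3.2 A stored center

**Lemma 3.2 (Spread around a stored center).** Let $\eta>0$ be below an absolute constant, and suppose $\alpha\le1/\eta$ and $M+d\le\eta^{120}d^2$. We can add $O(d(\alpha+\log d))$ bits to the learner so that its state $V$ at each time $j\le T$ contains a nonzero vector $\hat S$ with the following properties. Write $p=e^{j/d}$, $\zeta=\langle S,\hat S\rangle$, and $\varrho=\operatorname{dist}(S,\mathbb R\hat S)$.

1. The state determines $\zeta$ to within $e^{-2\alpha}d^{-5}$.
2. With probability $1-O(\eta^2)$, both $p|S-\hat S|^2$ and $p\varrho^2$ lie in $[1-\eta,1+\eta]$.
3. Let $\mathcal D$ be the mean relative entropy of the law of $S$ given $(V,\zeta)$ from the uniform law on $\{|s|=1,\ \langle s,\hat S\rangle=\zeta\}$. Then $\mathcal D\le C\eta^4d$.

*Proof.* Put $\theta_j=X_j/|X_j|$. Starting from zero, run the Kaczmarz update

$$\hat S\leftarrow\hat S+\langle\theta_j,S-\hat S\rangle\theta_j.$$

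Each update decreases $|S-\hat S|^2$ by the observable amount $\langle\theta_j,S-\hat S\rangle^2$. The learner can therefore track this squared error, starting from $1$.

Round both stored quantities to accuracy $e^{-2\alpha}d^{-8}$, using for $\hat S$ a grid that avoids the origin. The vector update is nonexpansive and $T\le d^2$, so the accumulated errors are $O(e^{-2\alpha}d^{-6})$. The identity $2\zeta=1+|\hat S|^2-|S-\hat S|^2$ proves the first claim.

Without rounding, $\log|S-\hat S|^2$ is a sum of $j$ independent terms, each with mean $-1/d+O(d^{-2})$ and variance $O(d^{-2})$. Hence, with or without rounding, $p|S-\hat S|^2=1+O(d^{-1/4})$ outside an event of probability $O(\eta^{-1}d^{-1/2})$.

Let $X=\log(1/\varrho)-j/(2d)$. Since $\varrho\le\min(1,|S-\hat S|)$, the negative part of $X$ has mean at most $\eta^4$. By (4), $\int\operatorname{dist}(s,\mathbb R\hat S)^{-(d-2)}d\sigma(s)\le d$. Split $I(S;V)$ by the chain rule at $\zeta$, and apply the variational inequality to the marginal term. This gives

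$$(d-2)\mathbb E\log(1/\varrho)-\log d+\mathcal D\le I(S;V)\le j/2+C\eta^4d.$$

The last inequality is Proposition 3.1 for the enlarged learner, with $\delta=\eta^5$.

Thus $(d-2)\mathbb EX+\mathcal D\le C\eta^4d$. It follows that $\mathbb E|X|\le C\eta^4$ and $\mathcal D\le C\eta^4d$. Markov's inequality completes the second claim. ∎

## 4 Exchanging exact rows for Gaussian noise

This section concerns one fixed prior and contains no learner. The hypotheses say that the prior lies in a thin shell and that two independent points are rarely closer than two orthogonal radii would be.

**Proposition 4.1 (Exchange of one block).** There is an absolute $C_1\ge2$ with the following property. Let $\Psi$ be $b$-regular, let $0<b^{C_1}\kappa^{1/8}\le1$, and let $k\ge\kappa^{-8}$ be an integer. Suppose a probability $\pi$ on $\mathbb R^d$ satisfies, for some center $z$ and radius $r>0$,

$$(1-k^{-2})r^2\le|s-z|^2\le r^2\quad\pi\text{-a.s.},\qquad\iint\Big(\frac{2r^2}{|s-s'|^2}\Big)^{8k}d\pi\,d\pi\le e^{\kappa k}.\tag{10}$$

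If $A$ has $k$ independent standard Gaussian rows and $\gamma\ge(1+b^{C_1}\kappa^{1/8})k/r^2$, then

$$\operatorname{val}_\pi(A,AS)\le\operatorname{val}_\pi(\sqrt\gamma\,S+G)+b^{C_1}\kappa^{9/8}.$$

In the application, $\kappa$ is comparable to $k/d$. The exponent $9/8>1$ allows the errors to be summed over the blocks.

Translate and rescale so that $z=0$ and $r=1$. Put $\lambda=\kappa^{1/8}$. We write $x\lesssim y$ for $x\le b^Cy$, with $C$ independent of $C_1$. Taking $C_1$ large makes $\kappa$ small and $k$ large.

Add independent $N(0,\tau^2)$ noise to each label, where $0<\tau\le k^{-2}$. All bounds will be uniform in $\tau$. If the noise is realized as a Brownian motion at time $\tau^2$, martingale convergence recovers the exact-label value as $\tau\downarrow0$.

Let $Z(\gamma)=\gamma S+\mathsf B_\gamma$, where $\mathsf B$ is an independent Brownian motion in $\mathbb R^d$. Its path up to time $\gamma$ gives the same posterior as $\sqrt\gamma S+G$. For $0\le j\le k$ and $0\le\gamma\le2k$, let $\nu_{j,\gamma}$ be the posterior given this path and $j$ labeled rows.

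We use one Gaussian calculation twice. Let $\phi_v$ be the $N(0,v)$ density. Put $u=(s,\tau,0)$ and $u'=(s',0,\tau)$, and let $h$ be the distance from the origin to the line through $u,u'$. Condition a standard Gaussian vector to be orthogonal to $u-u'$. Its inner product with $u$ then has variance $h^2$. For a standard Gaussian $x$ and a Borel set $I\subset\mathbb R$, this gives

$$\mathbb E_x\int_I\frac{\phi_{\tau^2}(y-\langle x,s\rangle)\,\phi_{\tau^2}(y-\langle x,s'\rangle)}{\phi_1(y)}\,dy=\frac1{|u-u'|}\int_I\phi_{h^2}(y)e^{y^2/2}\,dy.\tag{11}$$

When $I=\mathbb R$ and $h<1$, the right side equals

$$\frac1{|u-u'|\sqrt{1-h^2}}=\Big[(1-\langle u,u'\rangle)^2-(|u|^2-1)(|u'|^2-1)\Big]^{-1/2}.\tag{12}$$

### 4.1 Overlaps along the interpolation

Write $\rho=\langle s,s'\rangle$ and $D=\max\{1,2/|s-s'|^2\}$. Call a probability $\nu$ on the shell *typical* if

$$\iint_{|\rho|>\kappa}D\,d\nu\,d\nu\le e^{-\kappa k}.$$

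**Lemma 4.2 (Small overlaps).** Each $\nu_{j,\gamma}$ is typical with probability at least $1-5e^{-\kappa k}$.

*Proof.* On the unit ball, $e^\rho\le(1-\rho)^{-1}\le D$. Every moment $\iint\rho^n\,d\pi\,d\pi$ is a squared tensor norm and is therefore nonnegative. With (10), this gives $\iint e^{\pm8k\rho}d\pi\,d\pi\le e^{\kappa k}$. Hence $\pi^{\otimes2}\{|\rho|>\kappa\}\le2e^{-7\kappa k}$, and Cauchy–Schwarz yields

$$\iint_{|\rho|>\kappa}D^{4k}\,d\pi\,d\pi\le2e^{-3\kappa k}.$$

Use a reference law under which $Z$ has no drift and the labels are $N(0,1+\tau^2)$, independently of the rows. Let $L(s)$ be the likelihood ratio of the observations for signal $s$.

For $u,u'$ in the unit ball, $1-h^2\ge|u-u'|^2/4$. After rescaling by $\sqrt{1+\tau^2}$, formula (12) shows that the reference mean of $L(s)L(s')$ is at most

$$\big((1+\tau^2)D\big)^je^{\gamma\rho}\le2D^{3k}.$$

The true observations have density $\pi(L)$, and their posterior is $L\pi/\pi(L)$. The event $\pi(L)<e^{-\kappa k}$ has true probability at most $e^{-\kappa k}$. On its complement, the integral defining typicality has true mean at most $e^{\kappa k}\cdot2\cdot2e^{-3\kappa k}$. Markov's inequality finishes the proof. ∎

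### 4.2 The gain from one row

For a probability $\nu$ on the shell, let $m$ and $\Sigma$ be its mean and covariance. Put $g_a=f_a-\nu f_a$ and

$$v_a=\nu[g_a(S)(S-m)],\qquad Q_a=\nu[g_a(S)(S-m)(S-m)^{\mathsf T}].$$

With $H=\nabla^2\Psi(\nu f)$, define

$$U=\sum_a|v_a|^2,\quad Q=\sum_a\|Q_a\|_F^2,\quad\chi=\operatorname{tr}\Sigma^2,\quad\Delta=\frac12\sum_{a,a'}H_{aa'}\langle v_a,v_{a'}\rangle.$$

Since $|g_a|\le1$, we have $|v_a|^2\le\|\Sigma\|$ and $\|Q_a\|_F^2\le\iint\langle s-m,s'-m\rangle^2d\nu\,d\nu=\chi$. If $\nu$ is typical, then

$$|m|^2=\iint\rho\,d\nu\,d\nu\le2\kappa,\qquad\chi\le\iint\rho^2\,d\nu\,d\nu\le2\kappa^2,\qquad\|\Sigma\|\le2\kappa.\tag{13}$$

**Lemma 4.3 (One-row expansion).** Let $\nu$ be typical, and let $\nu^+$ be its update by one noisy labeled row. Then

$$\mathbb E\Psi(\nu^+f)-\Psi(\nu f)-\Delta\lesssim\lambda U+\lambda^{-1}Q+\kappa^{1/4}\chi+k^{-3}.$$

*Proof.* Put $\omega=\operatorname{tr}\Sigma+\tau^2=1+O(\kappa)$, $\bar s=(s-m)/\sqrt\omega$, and $\bar\tau=\tau/\sqrt\omega$. Observing the row $x$ and its label is equivalent to observing $x$ and $y=\langle x,\bar S\rangle+N(0,\bar\tau^2)$. The shell condition gives

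$$\xi(s):=|\bar s|^2+\bar\tau^2-1=-\frac2\omega\langle s-m,m\rangle+O(k^{-2}).\tag{14}$$

Thus $|\xi|\le C\sqrt\kappa$ and $\nu\xi^2\le C(\kappa\sqrt\chi+k^{-4})$. For a pair of points, write $\xi'=\xi(s')$ and $\bar\rho=\langle\bar s,\bar s'\rangle$.

*Polynomial approximation.* Let $\mathbb E_0$ refer to independent standard Gaussians $(x,y)$. Define

$$\Lambda_s=\frac{\phi_{\bar\tau^2}(y-\langle x,\bar s\rangle)}{\phi_1(y)},\qquad P_s=1+y\langle x,\bar s\rangle+\frac{y^2-1}2\big(\langle x,\bar s\rangle^2+\bar\tau^2-1\big).$$

For fixed $x$, the densities $\Lambda_s\phi_1$ and $P_s\phi_1$ have the same moments of orders zero, one, and two. Consequently

$$\mathbb E_0\Lambda_sP_{s'}=\mathbb E_0P_sP_{s'}=1+\bar\rho+\bar\rho^2+\xi\xi'/2.$$

Let $\mathcal T=\{|y|\le k^{1/4}\}$. By Cauchy–Schwarz and Gaussian tail bounds, restricting either expectation to $\mathcal T$ changes it by $O(e^{-c\sqrt k})$.

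Next apply (11) to $\bar s,\bar s',\bar\tau$. For every pair it gives $\mathbb E_0[1_{\mathcal T}\Lambda_s\Lambda_{s'}]\le Ce^{\sqrt k/2}D$. By typicality and $\kappa k\ge k^{7/8}$, the pairs with $|\rho|>\kappa$ contribute $O(e^{-c\sqrt k})$ after integration.

For the remaining pairs, $|\bar\rho|\le C\sqrt\kappa$ and $h^2=1/2+O(\sqrt\kappa)$. Formula (12) then gives

$$\mathbb E_0[1_{\mathcal T}\Lambda_s\Lambda_{s'}]=1+\bar\rho+\bar\rho^2+\xi\xi'/2+O\big(|\bar\rho|^3+|\bar\rho\xi\xi'|+\xi^2\xi'^2+e^{-c\sqrt k}\big).$$

We have $\iint\bar\rho^2d\nu\,d\nu=\chi/\omega^2$. Over these pairs, the first three errors therefore integrate to at most $C\sqrt\kappa\,\chi$, $C\sqrt\chi\,\nu\xi^2$, and $(\nu\xi^2)^2$. Expanding the square below as a double integral now shows that, for every $|g|\le1$,

$$\mathbb E_0\Big[1_{\mathcal T}\Big(\int g(s)(\Lambda_s-P_s)\,d\nu(s)\Big)^2\Big]\le C(\sqrt\kappa\,\chi+k^{-4}).\tag{15}$$

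*The polynomial terms.* Write $\Lambda=\int\Lambda_sd\nu$ and $P=\int P_sd\nu$. Let $\mathbf L$ and $\mathbf P$ be the vectors with coordinates $\int g_a\Lambda_sd\nu$ and $\int g_aP_sd\nu$. Then

$$P-1=\frac{y^2-1}{2\omega}(x^{\mathsf T}\Sigma x-\operatorname{tr}\Sigma),\qquad\mathbf P_a=\frac{y\langle x,v_a\rangle}{\sqrt\omega}+\frac{y^2-1}{2\omega}\,x^{\mathsf T}Q_ax.$$

Let $\mathbf L_1$ be the vector with coordinates $y\langle x,v_a\rangle/\sqrt\omega$. By (14), $\operatorname{tr}Q_a=-2\langle v_a,m\rangle+O(k^{-2})$. Hence

$$\mathbb E_0(P-1)^2\le C\chi,\qquad\mathbb E_0|\mathbf L_1|^2=U/\omega,\qquad\mathbb E_0|\mathbf P-\mathbf L_1|^2\lesssim Q+\kappa U+k^{-4}.\tag{16}$$

Put $\mathsf r=|\Lambda-P|+|\mathbf L-\mathbf P|$ and $\mathsf p=|P-1|+|\mathbf P|$. A Gaussian polynomial of degree at most four has fourth moment at most $9^4$ times its squared second moment [10, Chapter 9]. Together with (13) and (16), this gives $\mathbb E_0\mathsf p^4\lesssim\kappa(\chi+U+k^{-4})$.

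*The posterior increment.* The increment $\nu^+f-\nu f$ equals $\mathbf L/\Lambda$ and has true mean zero. The gain in value is thus $\mathbb E_0[\Lambda\psi(\mathbf L/\Lambda)]$, where

$$\psi(w)=\Psi(\nu f+w)-\Psi(\nu f)-\langle\nabla\Psi(\nu f),w\rangle.$$

On the possible increments, $0\le\psi\lesssim1$.

Let $\mathcal E=\mathcal T\cap\{\mathsf r\le\lambda,\ \mathsf p\le\lambda\}$. The complement of $\mathcal T$ has true probability $O(e^{-c\sqrt k})$. On $\mathcal T\setminus\mathcal E$,

$$\Lambda\le1+\mathsf r+\mathsf p\le3(\lambda^{-2}\mathsf r^2+\lambda^{-4}\mathsf p^4).$$

By (15) and the fourth-moment bound, the contribution of $\mathcal E^c$ to the gain is $\lesssim\kappa^{1/4}\chi+\sqrt\kappa\,U+k^{-3}$.

On $\mathcal E$, both $|\Lambda-1|$ and $|\mathbf L|$ are at most $2\lambda$. Taylor's theorem gives

$$\Lambda\psi(\mathbf L/\Lambda)\le\tfrac12\mathbf L^{\mathsf T}H\mathbf L+Cb\lambda|\mathbf L|^2\le\tfrac12\mathbf L_1^{\mathsf T}H\mathbf L_1+Cb\big(\lambda|\mathbf L_1|^2+\lambda^{-1}|\mathbf L-\mathbf L_1|^2\big).$$

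The first term on the right is nonnegative and has reference mean $\Delta/\omega\le\Delta+Cb\kappa U$. Equations (15) and (16) bound the other two terms as required. ∎

### 4.3 Averaging over the noise level

The errors in Lemma 4.3 need not be small at a particular $\gamma$. Their means are controlled by derivatives of bounded functions of $\gamma$, so we average over a short interval.

*Proof of Proposition 4.1.* Fix $j$. The filtering equation [8, Chapter 8] states that, for bounded $g$,

$$d\nu_{j,\gamma}(g)=\langle\operatorname{Cov}_{\nu_{j,\gamma}}(g(S),S),d\mathsf W_\gamma\rangle,$$

where $\mathsf W$ is a Brownian motion. In particular, Itô's formula gives $dm=\Sigma\,d\mathsf W$ and $dv_a=Q_a\,d\mathsf W-\Sigma v_a\,d\gamma$.

Define $\Phi_j(\gamma)=\mathbb E\Psi(\nu_{j,\gamma}f)$, $F_j(\gamma)=\mathbb E|\nu_{j,\gamma}f|^2$, and $R_j(\gamma)=\mathbb E|m|^2$. Then

$$\Phi_j'=\mathbb E\Delta\ge\frac{\mathbb EU}{2b},\qquad R_j'=\mathbb E\chi,\qquad F_j'=\mathbb EU,\qquad F_j''=\mathbb E\Big[Q-2\sum_av_a^{\mathsf T}\Sigma v_a\Big].$$

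Lemma 4.2 and (13) give $R_j\le3\kappa$ and $\mathbb EQ\le F_j''+4\kappa\,\mathbb EU+Cbe^{-\kappa k}$.

Average Lemma 4.3 over $\nu_{j,\gamma}$, bounding the gain by $2b$ when the posterior is not typical. There are constants $A_1,A_2\lesssim1$, independent of $j$ and $\gamma$, such that

$$\Phi_{j+1}-\Phi_j\le(1+A_2\lambda)\Phi_j'+A_1\lambda^{-1}F_j''+A_2(\kappa^{1/4}R_j'+k^{-3}).\tag{17}$$

Put $t=1+A_2\lambda$ and $L=\lambda k$. For large $C_1$, we have $kt+2L\le(1+b^{C_1}\lambda)k\le2k$. For a function $\varphi$, let $\bar\varphi(\gamma)$ be the mean of $\varphi(\gamma+L_1+L_2)$, where $L_1,L_2$ are independent and uniform on $[0,L]$. Then

$$\bar\varphi''(\gamma)=L^{-2}[\varphi(\gamma+2L)-2\varphi(\gamma+L)+\varphi(\gamma)].$$

On $[0,kt]$, it follows that $|\bar\Phi_j''|,|\bar F_j''|\le4b/L^2$. Also $\bar R_j'\le3\kappa/L$.

Averaging (17) and applying Taylor's theorem gives, for $0\le\gamma\le(k-1)t$,

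$$\bar\Phi_{j+1}(\gamma)-\bar\Phi_j(\gamma+t)\lesssim\frac{\kappa^{5/4}}L+\frac1{\lambda L^2}+k^{-3}\lesssim\frac{\kappa^{9/8}}k.$$

Sum over $0\le j<k$ with $\gamma=(k-j-1)t$. Each $\Phi_j$ is nondecreasing, so

$$\Phi_k(0)-\Phi_0(kt+2L)\le\bar\Phi_k(0)-\bar\Phi_0(kt)\lesssim\kappa^{9/8}.$$

Letting $\tau\downarrow0$ proves the proposition. ∎

## 5 The backward iteration and the simulation bound

We now prove Theorem 1.1. Each Gaussian observation will temporarily be accompanied by its inner product with $S$. These extra numbers keep the posterior in a thin shell, and they are removed at the end.

Replacing $\epsilon$ by a fixed power and increasing $C_0$, we may assume that $\epsilon$ is small. Fix a Borel map $f:\mathbb R^d\to[0,1]^N$, and take

$$\Psi(w)=\epsilon^2\log\sum_ae^{w_a/\epsilon^2}+\epsilon^3|w|^2.$$

This function is $b$-regular with $b=\epsilon^{-5}$, and $0\le\Psi(w)-\max_aw_a\le\epsilon/4$ on the cube.

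Define $\eta$ by $b^{C_1}\eta^{1/8}=\epsilon^{11}$, and put $k=\lfloor\eta d\rfloor$. Choose $C_0$ so that (1) implies $M+d\le\eta^{120}d^2$. Pad $T$ and $\ell$ to multiples of $k$. This changes $1+\Gamma$ by a factor $1+O(\eta)$. Enlarge the padded learner as in Lemma 3.2.

### 5.1 The noise schedule

Divide the rows into $n=(T+\ell)/k\le C/(\epsilon\eta)$ blocks, of which the first $n_1=T/k$ are streamed. Let $\mathcal X_i$ be what the learner retains after block $i$. For $i\le n_1$ this is its state. For $i>n_1$ it is the final state together with the labeled rows of $B$ read so far.

Before block $i$, the precision $p$ of Lemma 3.2 and the number of retained rows are

$$p_i=e^{\min(i-1,n_1)k/d},\qquad\ell_i=(i-1-n_1)_+k.$$

Starting with $\gamma_n=0$, define

$$r_i^2=\frac{1-\ell_i/d}{p_i+\gamma_i},\qquad q_i=(1+\epsilon^{10})\frac{k}{d\,r_i^2},\qquad\gamma_{i-1}=\gamma_i+q_i.$$

Use $1+x\le e^x$ and compare the sums with integrals. The last $n-n_1$ blocks give $e^\alpha+\gamma_{n_1}\le e^\alpha(1-\beta)^{-1-\epsilon^{10}}$. The streamed blocks give

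$$\gamma_0\le e^{(1+\epsilon^{10})\alpha}\gamma_{n_1}+(1+\epsilon^{10})\int_0^\alpha e^{(2+\epsilon^{10})t}\,dt.$$

Formula (2) can be written as $\Gamma=\frac\beta{1-\beta}e^{2\alpha}+\int_0^\alpha e^{2t}dt$, and $e^{2\alpha}\le2(1+\Gamma)$. Including the effect of padding, we obtain

$$1+\gamma_0\le(1+C\epsilon^9)(1+\Gamma).\tag{18}$$

Let $Z^i=\sqrt{dq_i}\,S+G_i$, with independent standard Gaussian noises, and put $\mathcal Z_i=(Z^j,\langle S,Z^j\rangle)_{j>i}$.

### 5.2 One backward step

**Lemma 5.1 (Removing a block).** For $1\le i\le n$,

$$\operatorname{val}(\mathcal X_i,\mathcal Z_i)\le\operatorname{val}(\mathcal X_{i-1},\mathcal Z_{i-1})+C\epsilon^{11}\eta.$$

*Proof.* Put $\mathcal Y=(\mathcal X_{i-1},\mathcal Z_i)$. The observation on the left is a randomized function of $\mathcal Y$ and block $i$. The observation on the right contains $\mathcal Y$ and $Z^i$. It suffices to exchange the block for $Z^i$, conditionally on $\mathcal Y$. We verify (10) after removing a small part of the posterior. Let $V,\hat S,\zeta,\varrho$ refer to the state in $\mathcal X_{i-1}$.

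*The shell.* Let $P$ be the projection onto the span of the $\ell_i$ retained rows, and define

$$z_0=\frac{p_i\hat S+\sum_{j>i}\sqrt{q_j/d}\;Z^j}{p_i+\gamma_i},\qquad z=z_0+P(S-z_0).$$

Both vectors are determined by $\mathcal Y$, and

$$|S-z|^2=1-2\langle S,z_0\rangle+|z_0|^2-|z-z_0|^2.$$

The inner products with the $Z^j$ are known exactly. By Lemma 3.2(1), $\mathcal Y$ therefore determines $|S-z|^2$ to within $2e^{-2\alpha}d^{-5}$.

For a standard Gaussian $G$ independent of $(S,V,P)$,

$$S-z=(I-P)\,\frac{p_i(S-\hat S)-\sqrt{\gamma_i/d}\,G}{p_i+\gamma_i}.$$

The projection $P$ is uniform and independent of $(S,V)$. Lemma 3.2(2) and Chebyshev's inequality give, with probability $1-O(\eta^2)$,

$$|S-z|^2=(1+O(\eta))r_i^2.\tag{19}$$

*The residual sphere.* Condition for the moment also on $\zeta$. Together with the retained labels and the inner products in $\mathcal Z_i$, it confines $S$ to a subsphere $\Omega$. The affine span of $\Omega$ has dimension at least $d/4$.

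Project onto $\hat S^\perp$ and apply Lemma 2.3. The coefficient is $0$ for each retained row and $\varrho\sqrt{dq_j}$ for $Z^j$. With probability $1-O(\eta^2)$, the radius $R$ of $\Omega$ satisfies

$$R^2=(1+O(\eta))\frac{1-\ell_i/d}{\varrho^{-2}+\gamma_i}=(1+O(\eta))r_i^2.\tag{20}$$

Suppose that, given $(V,\zeta)$, the signal had the uniform law in Lemma 3.2(3). Its posterior given $(\mathcal Y,\zeta)$ would then be uniform on $\Omega$. This is because the likelihood of $Z^j$ depends on a unit vector only through their inner product.

By the chain rule, the actual posterior thus has mean relative entropy at most $C\eta^4d$ from the uniform law on $\Omega$. The positive part of a log-density has mean at most the relative entropy plus one. With probability $1-O(\eta^2)$, the posterior density at $S$ is therefore at most $e^{\eta^2d}$.

*Truncation and energy.* Given $\mathcal Y$, call a signal value good if (19), (20), and this density bound hold at that value, with fixed absolute constants. The posterior mass of the other values has mean $O(\eta^2)$. When the good mass is at least $1/2$, let $\pi$ be the posterior conditioned on the good values.

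Let $r^2$ be the essential supremum of $|s-z|^2$ under $\pi$. Then $r^2=(1+O(\eta))r_i^2\ge ce^{-2\alpha}$, so the shell condition in (10) holds.

For independent uniform points on a sphere of radius $R$ in dimension $n'$, the ratio $|s-s'|^2/4R^2$ has law $\mathrm{Beta}(h,h)$, where $h=(n'-1)/2$. For a sphere satisfying (20), the integral in (10) consequently equals

$$\Big(\frac rR\Big)^{16k}\prod_{j=1}^{8k}\frac{2h-j}{2h-2j}\le e^{C\eta k}.$$

The kernel $|s-s'|^{-16k}$ is a mixture of Gaussian kernels and hence positive definite. The same bound therefore holds for every mixture of these uniform laws.

The measure $\pi$ is at most $2e^{\eta^2d}$ times such a mixture, taken over $\zeta$. Thus (10) holds with $\kappa=C\eta$. We also have $k\ge\kappa^{-8}$ and

$$dq_i=(1+\epsilon^{10})k/r_i^2\ge(1+b^{C_1}\kappa^{1/8})k/r^2.$$

Proposition 4.1 exchanges the block under $\pi$ at cost $C\epsilon^{11}\eta$. By (3), restoring the discarded mass costs $O(b^2\eta^2)$ on average. This also covers the event that the good mass is below $1/2$. Since $b^2\eta\le\epsilon^{11}$, the lemma follows. ∎

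### 5.3 Removing the inner products

*Proof of Theorem 1.1.* Sum Lemma 5.1 over $i$. The variable $\mathcal X_0$ is independent of $(S,\mathcal Z_0)$, and the answer is drawn from $\mathcal X_n$. Therefore

$$\mathbb Ef_{\hat a}(S)\le\operatorname{val}(\mathcal X_n)\le\mathbb E\max_a\mathbb E[f_a(S)\mid\mathcal Z_0]+\epsilon/4+C\epsilon^{10}.\tag{21}$$

Given $\mathcal Z_0$, the signal is uniform on a subsphere. By Lemma 2.3, its squared radius is $(1+O(\eta))/(1+\gamma_0)$ with probability $1-O(\eta)$. Two posterior draws then have squared distance $(1+O(\eta))\,2/(1+\gamma_0)$, again with probability $1-O(\eta)$. Their joint law is orthogonally invariant.

Put $\Gamma_*=\min(\gamma_0,\Gamma)$. Lemma 2.2 and (18) give

$$\mathbb E\big(\mathbb E[f_a(S)\mid\mathcal Z_0]\big)^2=\operatorname{Stab}_{\Gamma_*/(1+\Gamma_*)}(f_a)+O(\epsilon^9).$$

By Lemma 2.4, the same formula holds with $Z_{\Gamma_*}$ in place of $\mathcal Z_0$.

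We can generate $Z_{\Gamma_*}$ from $\mathcal Z_0$ by taking a weighted sum of the $Z^j$ and adding independent noise. The two conditional expectations are then nested orthogonal projections of $f_a(S)$. Their squared $L^2$ distance is the difference of their squared norms, and hence is $O(\epsilon^9)$.

Replacing $\mathcal Z_0$ by $Z_{\Gamma_*}$ in (21) thus costs $O(\sqrt{N\epsilon^9})=O(\epsilon^4)$. Raising $\Gamma_*$ to $\Gamma$ cannot lower the optimum. We conclude that

$$\mathbb Ef_{\hat a}(S)\le\max_g\mathbb Ef_{g(Z_\Gamma)}(S)+\epsilon.\tag{22}$$

The right side does not depend on the seed, so (22) also holds after averaging over it.

The randomized rules $g$ form a convex weak-* compact subset of $(L^\infty)^N$. The difference $\mathbb Ef_{\hat a}(S)-\mathbb Ef_{g(Z_\Gamma)}(S)$ is affine in $f$, and affine and weak-* continuous in $g$. By the minimax theorem, one rule $g$ makes it at most $\epsilon$ for every $f$. The supremum over $f$ is the required total variation distance. ∎

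## 6 Two learners and the limits of simulation

### 6.1 A learner that attains the noise level

*Proof of Theorem 1.2.* For $j\le T$, let $P_j$ be the projection onto $X_j$. If $\beta>0$, let $P_{T+1}$ be the projection onto the row space of $B$. Write $k_j$ for the rank of $P_j$.

Let $e_0=S$, let $w_0$ be the first coordinate vector, and define

$$e_j=(I-P_j)e_{j-1},\qquad w_j=(I-P_j)w_{j-1},\qquad D_j=\langle w_{j-1},P_je_{j-1}\rangle.$$

The learner stores $S-e_j$ and $w_j$. It can update them and compute $D_j$, because $P_jS$ is observed.

We have $\langle w_j,e_j\rangle=S_1-\sum_{i\le j}D_i$. Given $S$ and the earlier rows, the statistic

$$U_j=\frac d{k_j}D_j+\sum_{i<j}D_i$$

therefore has mean $S_1$.

A uniform rank-$k$ projection $P$ satisfies

$$\operatorname{Var}P_{11}=\frac{2k(d-k)}{d^2(d+2)},\qquad\mathbb EP_{12}^2=\frac{k(d-k)}{d(d-1)(d+2)},$$

and these entries are uncorrelated. The conditional variance of $U_j$ is consequently at most

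$$\frac{d-k_j}{dk_j}\Big(|w_{j-1}|^2|e_{j-1}|^2+\langle w_{j-1},e_{j-1}\rangle^2\Big).$$

For $j\le T$, both $\mathbb E|w_j|^4$ and $\mathbb E|e_j|^4$ equal $(1-\frac2d+\frac3{d(d+2)})^j=(1+o(1))e^{-2j/d}$. Averaging over $S$ gives $\mathbb E\langle w_j,e_j\rangle^2\le1/d$.

The errors $U_j-S_1$ are thus orthogonal, with second moments at most $(1+o(1))/c_j$, where

$$c_j=\frac{dk_j}{d-k_j}\,e^{2(j-1)/d},\qquad\sum_jc_j=(1+o(1))\Gamma d.$$

Let $\bar U$ be the average of the $U_j$ with weights $c_j$. It is unbiased given $S$. Hence $\frac\Gamma{1+\Gamma}\sqrt d\,\bar U$ estimates $F=\sqrt d\,S_1$ with mean squared error at most $1/(1+\Gamma)+o(1)$.

The learner needs two vectors and two running sums. The vector updates are nonexpansive, so rounding to accuracy $d^{-10}$ changes the estimate by $o(1)$ and uses $O(d\log d)$ bits.

Clip the estimate to $[-R,R]$ and round it to a grid of mesh $1/R$. Since $\mathbb EF^4\le3$, a large fixed $R$ leaves its limiting mean squared error strictly below $1/(1+\Gamma')$. Take this finite-valued estimate as $\hat a$.

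For two posterior draws given $Z_{\Gamma'}$, symmetry and the proof of Lemma 2.4 give

$$\mathbb E\big(\mathbb E[F\mid Z_{\Gamma'}]\big)^2=\mathbb E\langle S,S'\rangle=\frac{\Gamma'}{1+\Gamma'}+o(1).$$

Every rule based on $Z_{\Gamma'}$ therefore has mean squared error at least $1/(1+\Gamma')-o(1)$. The squared errors of $\hat a$ and of any rule with the same answer set have bounded second moments. By Cauchy–Schwarz, the fixed gap between their means forces a fixed total variation gap. ∎

Some restriction on the length of the answer is also necessary. For $T=1$ and $\ell=0$, formula (2) gives $I(S;Z_\Gamma)\le\Gamma d/2\le1$. The first sample, normalized and rounded to $O(d\log d)$ bits, specifies a slab of $\sigma$-mass $O(1/d)$ that contains $S$. By data processing, a rule based on $Z_\Gamma$ finds such a slab with probability $O(1/\log d)$.

### 6.2 Reverse simulation

*Proof of Theorem 1.3.* As before, assume that $\epsilon$ is small. Run the iteration of Lemma 3.2 with $\eta=\epsilon^6$, in a uniformly random orthonormal frame supplied by the seed. Let $\omega=\hat S/|\hat S|$ be the final direction. The pair $(S,\omega)$ has an orthogonally invariant law.

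Define $\vartheta\le\pi/2$ by $\sin^2\vartheta=e^{-\alpha}$. On the event in Lemma 3.2(2), $\sin\angle(S,\omega)=(1+O(\eta))\sin\vartheta$. If the angle is obtuse, then $|S-\hat S|\ge1$, which forces $e^{-\alpha}\ge1-\eta$. In either case, $\angle(S,\omega)=(1+O(\sqrt\eta))\vartheta$.

Write $Z=Z_{e^\alpha-1}$. The learner draws an independent copy $L$ of $|Z|$ and returns $g(L\omega)$. Let $g_a(x)$ be the probability that $g(x)=a$.

Apply Lemma 2.2 conditionally on $L$ and on $|Z|$, respectively, using Lemma 2.4 for the angle of $Z$. For every $0\le f_a\le1$, both $\mathbb Ef_a(S)g_a(L\omega)$ and $\mathbb Ef_a(S)g_a(Z)$ are within $O(\epsilon^3)$ of $\mathbb E\langle f_a,\mathcal A_\vartheta g_a(L\,\cdot)\rangle$. Summing over $a$ bounds the total variation by $O(N\epsilon^3)\le\epsilon$. ∎

### 6.3 Boolean properties

*Proof of Corollary 1.4.* Let $h_\Gamma=\mathbb E[f(S)\mid Z_\Gamma]$. The best correlation with $f(S)$ attainable from $Z_\Gamma$ is $\mathbb E|h_\Gamma|$. It lies between $\mathbb Eh_\Gamma^2$ and $(\mathbb Eh_\Gamma^2)^{1/2}$.

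Apply Lemma 2.4 together with Theorems 1.1 and 1.3. The ratio $\Gamma/(1+\Gamma)$ equals $\tanh(\alpha+\operatorname{artanh}\beta)$ for (2), and equals $1-e^{-\alpha}$ for $\Gamma=e^\alpha-1$. ∎

*Proof of Corollary 1.5.* Let $f$ be the product of the signs. Take standard Gaussian vectors whose corresponding coordinates have correlation $\rho$. Their directions form an orthogonally invariant pair. By the angle calculation in Lemma 2.4, their angle is $(1+O(d^{-1/4}))\arccos\rho$ with probability $1-O(d^{-1/2})$.

Lemma 2.2 and independence of the coordinate pairs give, uniformly in $\rho$,

$$\operatorname{Stab}_\rho(f)=\Big(1-\frac2\pi\arccos\rho\Big)^d+O(d^{-1/4}).\tag{23}$$

Suppose $T\le d\log d-2d$, and apply Corollary 1.4 with $\epsilon=1/\log d$. We have $\arccos(\tanh x)\ge e^{-x}$ for $x\ge0$, and $\operatorname{artanh}\beta\le\frac12\log3$. Thus (23) bounds the squared correlation by

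$$\exp(-de^{-\alpha}/3)+o(1)\le\exp(-e^2/3)+o(1)<1/9$$

for large $d$. Success probability $2/3$ would require correlation at least $1/3$, so it is impossible.

For the upper bound, take $T=\lceil2d\log d+Cd\rceil$ and $\epsilon=1/(3\log d)$. At $\rho=1-e^{-\alpha}$, formula (23) is at least $1-O(e^{-C/2})-o(1)$. For large $C$, the second part of Corollary 1.4 completes the proof. ∎

## References

[1] J. Barbier, M. Dia, N. Macris, and F. Krzakala. The mutual information in random linear estimation. *Allerton Conference on Communication, Control, and Computing*, 2016.

[2] F. Barthe, D. Cordero-Erausquin, and B. Maurey. Entropy of spherical marginals and related inequalities. *Journal de Mathématiques Pures et Appliquées*, 86:89–99, 2006.

[3] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90:5–43, 1999.

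[4] E. Carlen, E. Lieb, and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14:487–520, 2004.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

[6] D. Guo and S. Verdú. Randomly spread CDMA: asymptotics via statistical physics. *IEEE Transactions on Information Theory*, 51:1983–2010, 2005.

[7] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35:1419–1455, 1964.

[8] R. Liptser and A. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.

[9] A. Manoel, F. Krzakala, E. Tramel, and L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

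[11] OpenAI. Localization costs and information growth for exact Gaussian observations. Preprint, September 2026.

[12] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, September 2026.

[13] OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, September 2026.

[14] OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, September 2026.

[15] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[16] N. Pierce and M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 42:247–264, 2000.

[17] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. arXiv:1602.05161.

[18] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

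[19] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *ACM Symposium on Theory of Computing*, 890–901, 2019.

[20] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15:262–278, 2009.

[21] T. Vidick. Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning. arXiv:2612.45339.
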